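\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\epsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\cN}{\mathcal N}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{A First-Order Differentiator Whose Series Connections Have the Optimal Noise Order at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A first-order differentiator is constructed whose $n$-fold series connection has the best possible order of noise accuracy for every $n$. If the derivatives of the signal of orders $2,\dots,n+1$ have known bounds, the $n$th output is exact after a prescribed time. Under noise of unknown amplitude $\eps$, it is Lipschitz continuous and has error $O(\eps^{1/(n+1)})$. The known bound for a series of first-order exact differentiators is $O(\eps^{1/2^n})$, and we prove that super-twisting stages do no better. As $\eps\to0$, our error is within a factor $O(\log^2(n+1))$ of the least possible for any causal estimator. The same connection attains the minimax rate in white noise. The stage is an infinite bank of finite-memory linear filters and saturations, and it uses neither its position in the series nor any information on the noise. For depths up to a given $N$, a stage with $2N+4$ states attains the same order under bounded noise after a finite transient.
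\end{abstract}

\section{Introduction}

Observers and output-feedback controllers often need several derivatives of a measured signal $a(t)$ in real time. Available methods include the high-gain observer (HGO) \cite{KP14}, the super-twisting differentiator \cite{L98}, the high-order sliding mode (HOSM) differentiator \cite{L03}, filtering differentiators \cite{LY18,LL20}, and differentiators with optimal worst-case error \cite{SH23,ASHG,SH26}. The simplest way to reach a high order is to connect copies of one first-order differentiator in series. One more derivative then costs one more copy, and nothing is redesigned. Park \cite{Park} proposed the switching differentiator (SD) for this use, aiming at exact estimates of all orders without chattering or peaking. Step-by-step observers \cite{FB07} have a similar structure.

The standard objection to a series connection is noise. If $a^{(n+1)}$ is bounded and the noise has amplitude $\eps$, the best possible error in $a^{(n)}$ has order $\eps^{1/(n+1)}$ \cite{L98}. An exact first-order stage has worst-case error of order at least $\eps^{1/2}$, and composing square-root bounds gives only $\eps^{1/2^n}$. For the fourth derivative, the exponents are $1/5$ and $1/16$. This gap was Levant's reason for designing a separate differentiator for each order \cite{L03}. The recent differentiators of Seeber and Haimovich \cite{SH26}, which attain the sharp constants, are also designed for a given order, and the cascades in \cite{BPA17} use stages of increasing order. To our knowledge, no series of exact first-order stages has been shown to attain the optimal exponent.

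In this paper, the gap is closed by a single stage, called the noise-shaping differentiator (NSD). As in \cite{Park}, bounds on $\ddot a,\dots,a^{(n+1)}$ are assumed to be known. A series of NSDs is exact after a prescribed time. At every depth, it has the optimal error exponent for bounded noise, for derivatives of any order of bounded noise, and for white noise (Theorems \ref{th:series} and \ref{th:const}). For bounded noise, its asymptotic error constant is $O(n\log^2(n+1))$, whereas no causal estimator has a constant below $(n+1)/e$. The NSD is infinite-dimensional; Theorem \ref{th:ode} gives a finite-dimensional stage for bounded noise and bounded depth. For comparison, we prove that super-twisting stages really suffer the exponent $2^{-n}$ (Theorem \ref{th:sta}), and that the SD need not converge under the assumption of \cite{Park} (Proposition \ref{pr:sd}).

The idea is to control the frequency content of the error as well as its size. A super-twisting stage can convert fast noise into a slow error, which the next stage mistakes for a signal. In the NSD, every nonlinearity is followed by a high-pass filter whose order grows with its cutoff frequency. The error stays fast, and later stages reject it.

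Several ingredients are borrowed. Moving an unavoidable error to high frequencies is the principle of sigma-delta modulation \cite{DD03}. The filter bank is a variant of Rychkov's one-sided reproducing formula \cite{R99}. Scalar nonlinearities on multiscale coefficients are familiar from wavelet shrinkage \cite{D95}, and keeping a sum bounded scale by scale is in the spirit of \cite{U82}. Measuring noise through its repeated integrals comes from \cite{LY18,LL20}.

\section{Main Result}

\subsection{Noise-Shaping Differentiator}

Inputs are functions or distributions on $\R$, possibly random. A signal given for $t\ge0$ is extended to $t<0$ in any way. Convolution is denoted by $*$, the unit impulse by $\delta$, and the $L^1$ norm by $\|\cdot\|_1$. We put
\[
\|x\|=\sup_t\big(\mathbb E\,x(t)^2\big)^{1/2},
\]
which is the supremum norm if $x$ is deterministic. By Minkowski's inequality, $\|\chi*x\|\le\|\chi\|_1\|x\|$. Also, $x_+=\max\{x,0\}$, and $\sat_b$ is the projection onto $[-b,b]$.

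The NSD has two parameters: a bound $L>0$ on the second derivative of the signal, and a memory length $T>0$. Its filters are built from one fixed function. Let $U$ be the infinite convolution of the uniform probability densities on $[0,\theta_j]$, $j\ge1$, where
\[
\theta_j=\frac1{\log_2(2j)}-\frac1{\log_2(2j+2)}=\int_j^{j+1}\frac{\ln2}{x\ln^2(2x)}\,dx .
\]
These numbers decrease, their sum is $1$, and $\theta_1=1/2$. Thus $U$ is a smooth probability density supported in $[0,1]$ with mean $1/2$ \cite[Sec.~1.3]{H83}. Differentiating each of its first $j$ factors once gives $\|U^{(j)}\|_1\le\prod_{i\le j}(2/\theta_i)$, so
\begin{equation}\label{U}
\|\dot U\|_1\le4,\qquad \|U^{(j)}\|_1^{1/j}\le3(j+1)\ln^2(2j+2).
\end{equation}
For $m\ge0$ and $0\le i\le m$, define
\[
h_m=4^{-m}T/5,\qquad U_m(t)=h_m^{-1}U(t/h_m),\qquad
H_{i,m}=(\delta-U_i)*\dots*(\delta-U_m),\qquad P_{i,m}=\delta-H_{i,m},
\]
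with $H_{m+1,m}=\delta$. Write $H_m=H_{\lfloor m/2\rfloor,m}$, $P_m=\delta-H_m$ and $Q_m=P_m*P_m$. Channel $m\ge1$ uses the filters
\[
\phi_m=P_m+P_{m-1},\qquad \psi_m=P_m-P_{m-1},\qquad \Psi_m(t)=\int_{-\infty}^t\psi_m .
\]
They satisfy
\begin{equation}\label{tele}
\psi_m*\phi_m=Q_m-Q_{m-1}.
\end{equation}
For an input $u$, set $g_0=0$ and, for $m=1,2,\dots$,
\begin{equation}\label{nsd}
b_m=\Big(6L-\tfrac14\max_{0\le l<m}|g_l|\Big)_+,\qquad
c_m=\sat_{b_m}(\ddot\phi_m*u),\qquad
g_m=g_{m-1}+\psi_m*c_m .
\end{equation}
The first two operations are pointwise in time. The output of the NSD is
\begin{equation}\label{out}
D_Lu=\dot Q_0*u+\sum_{m\ge1}\Psi_m*c_m .
\end{equation}

Noise is measured by its size after filtering. An \emph{envelope} is a finite sum $w(h)=\sum_j\mu_jh^{-s_j}$ with coefficients $\mu_j\ge0$ and exponents $s_j\ge0$. For an integer $r\ge0$, we write $\nu\in\cN(w,r)$ if
\begin{equation}\label{class}
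\|\chi*\nu\|\le w(h)\,|\chi|_h,\qquad\text{where}\quad |\chi|_h=\sum_{j=0}^rh^j\|\chi^{(j)}\|_1,
\end{equation}
for all $\chi\in C_c^\infty(\R)$ and $0<h\le T$. The class grows with $r$. There are three main examples.
\begin{itemize}
\item[(N1)] Measurable noise with $|\nu|\le\eps$ belongs to $\cN(\eps,0)$.
\item[(N2)] If $\nu=\eta^{(j)}$ with $|\eta|\le\eps$, then $\nu\in\cN(\eps h^{-j},j)$. Such noise may be unbounded.
\item[(N3)] Gaussian white noise with $\mathbb E(\int\chi\nu)^2=\gamma^2\int\chi^2$ belongs to $\cN(\gamma h^{-1/2},1)$, because $\int\chi^2\le\|\chi\|_1\|\dot\chi\|_1\le h^{-1}|\chi|_h^2$.
\end{itemize}

\begin{theorem}\label{th:stage}
The operator $D_L$ is defined for every input, is time-invariant, and has the following properties.
\begin{itemize}
\item[(a)] All values used in computing $D_Lu(t)$ depend only on $u$ on $(t-T,t]$.
\item[(b)] If $\dot u$ is $L$-Lipschitz on $[t-T,t]$, then $D_Lu(t)=\dot u(t)$.
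\item[(c)] For every input, $D_Lu-\dot Q_0*u$ is Lipschitz with constant $248L$.
\item[(d)] Let $u,\tilde u$ be any inputs with $u-\tilde u\in\cN(w,r)$, where the exponents of $w$ are at most $r-2$. Then, with $C$ depending only on $r$,
\begin{gather}
\|D_Lu-D_L\tilde u\|\le C\big(Lh+w(h)/h\big)\qquad(0<h\le T),\label{strong}\\
D_Lu-D_L\tilde u\in\cN\big(Cw(h)/h,\;r\big).\label{weak}
\end{gather}
\end{itemize}
\end{theorem}

Estimate (\ref{strong}) contains the usual square-root law. Estimate (\ref{weak}) is linear in the noise, as it would be for the ideal derivative, and it is the one that will be iterated. We first bound the filters.

\begin{lemma}\label{lem}
Let $0\le i\le m$.
\begin{itemize}
\item[(i)] $P_{i,m}$ is smooth, has integral $1$, is supported in $[0,\frac43h_i]$, and satisfies $\|P_{i,m}^{(j)}\|_1\le2\|U^{(j)}\|_1h_m^{-j}$ for all $j\ge0$.
\item[(ii)] $\int_{h_j}^\infty|P_{i,m}|\le12h_m/h_j$ for $0\le j\le m$.
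\item[(iii)] For $m\ge1$ we have $\|\Psi_m\|_1\le8h_m$ and, with $C$ depending only on $r$,
\[
\|\chi*\Psi_m\|_1\le Ch_m(h_m/h)^r|\chi|_h\qquad(\chi\in C_c^\infty(\R),\ 0<h\le T).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $V_l$ be the compactly supported primitive of $\delta-U_l$. It is nonnegative, and $\|V_l\|_1=h_l/2$.

(i) We have $P_{i,i}=U_i$ and $P_{i,m}=U_m+(\delta-U_m)*P_{i,m-1}$. This gives the smoothness, the integral and the support. For $j\ge1$, induction on $m$ gives
\[
\|P_{i,m}^{(j)}\|_1\le\|U^{(j)}\|_1\big(h_m^{-j}+4h_{m-1}^{-j}\big)\le2\|U^{(j)}\|_1h_m^{-j}.
\]
In particular $\|\dot P_{i,m}\|_1\le8/h_m$. Hence, for $m>i$, $\|P_{i,m}\|_1\le1+\|V_m*\dot P_{i,m-1}\|_1\le2$. It follows that every $H_{i,m}$ has total variation at most $3$.

(ii) For $j<i$ the integral is zero, and for $j=m$ the bound follows from (i). For $i\le j<m$, write
\[
P_{i,m}=P_{j+1,m}+H_{j+1,m-1}*V_m*\dot P_{i,j}.
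\]
The first term vanishes beyond $h_j$. The norm of the second is at most $3\cdot(h_m/2)\cdot(8/h_j)$.

(iii) Put $i=\lfloor m/2\rfloor$. The compactly supported primitive of $H_m$ is $G_m=V_m*H_{i,m-1}$, and $\|G_m\|_1\le\frac32h_m$. Since $\Psi_m=G_{m-1}-G_m$, the first bound follows, and it suffices to prove the second for $G_m$, $m\ge0$. If $m\ge2r$, then $m-r\ge i$ and
\[
\chi*G_m=\chi^{(r)}*V_{m-r}*\dots*V_m*H_{i,m-r-1}.
\]
Its norm is at most $Ch_m^{r+1}\|\chi^{(r)}\|_1\le Ch_m(h_m/h)^r|\chi|_h$. If $m<2r$, then $h_m/h\ge4^{-2r}/5$, and $\|\chi*G_m\|_1\le\frac32h_m\|\chi\|_1$ is enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stage}]
Since $|c_m|\le6L$ and $\|\Psi_m\|_1\le8h_m$, the series (\ref{out}) converges uniformly. Time invariance is clear.

(a) Let $\ell_m=\frac43h_{\lfloor m/2\rfloor}$. The filters of channel $m$ are supported in $[0,\ell_{m-1}]$. By induction, $g_m$ and $\Psi_m*c_m$ have memory at most
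\[
\ell_0+\sum_{l<m}\ell_l\le\Big(\frac43+\frac{32}9\Big)h_0<5h_0=T .
\]
The filter $Q_0$ has memory at most $2h_0$.

(b) By (a), we may extend $u$ affinely and assume $|\ddot u|\le L$ almost everywhere on $\R$. Suppose that no channel before $m$ saturates. By (\ref{tele}), $g_l=(Q_l-Q_0)*\ddot u$ for $l<m$. Since $\|Q_l\|_1\le4$ and $\|Q_0\|_1=1$, we get $|g_l|\le5L$. Therefore
\begin{equation}\label{margin}
|\ddot\phi_m*u|\le4L,\qquad b_m\ge\tfrac{19}4L,
\end{equation}
and channel $m$ does not saturate either. So (\ref{out}), summed up to $m=M$, equals $Q_M*\dot u$. This differs from $\dot u$ by at most $8\ell_ML$, which tends to zero.

(c) The derivative of $\sum_{m\le M}\Psi_m*c_m$ is $g_M$, so it suffices to show $|g_M|\le248L$. From $\|\psi_l\|_1\le4$ and $\|\dot\psi_l\|_1\le10/h_l$ we obtain
\[
|g_m-g_{m-1}|\le24L,\qquad |\dot g_m|\le80L/h_m .
\]
Fix $t$, and let $j$ be the first index with $|g_j(t)|>104L$; if there is none, we are done. Then $|g_j(t)|\le128L$, and $|g_j|>24L$ on $[t-h_j,t]$. On this interval, $b_l=0$ and $c_l=0$ for all $l>j$. By Lemma \ref{lem}(ii), for $M>j$,
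\[
|g_M(t)-g_j(t)|\le6L\sum_{l>j}\int_{h_j}^\infty|\psi_l|\le72L\sum_{l>j}\frac{h_l+h_{l-1}}{h_j}=120L .
\]

(d) Put $\nu=u-\tilde u$, and mark the quantities computed from $\tilde u$ with a tilde. Let
\[
p_m=\|\ddot\phi_m*\nu\|,\qquad x_m=\|c_m-\tilde c_m\|\le12L .
\]
Pointwise, $|b_m-\tilde b_m|\le\frac14\sum_{l<m}|\psi_l*(c_l-\tilde c_l)|$. Also, $\sat_b(x)$ is $1$-Lipschitz in each of $b$ and $x$. Hence
\begin{equation}\label{rec}
\|b_m-\tilde b_m\|\le\sum_{l<m}x_l,\qquad x_m\le p_m+\sum_{l<m}x_l .
\end{equation}
For any nonnegative sequence with $\pi_{m+1}\ge3\pi_m$ and any $M$, induction gives
\begin{equation}\label{geo}
p_m\le\pi_m\ \text{ for all }m\le M\quad\Longrightarrow\quad x_m\le2\pi_m\ \text{ for all }m\le M .
\end{equation}
By (\ref{class}) with $h=h_m$ and Lemma \ref{lem}(i), $p_m\le Cw(h_m)/h_m^2$. This bound grows at least by the factor $16$ at each step, so
\begin{equation}\label{xm}
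x_m\le Cw(h_m)/h_m^2 .
\end{equation}

Fix $0<h\le T$ and split $D_Lu-D_L\tilde u=S+F$, where
\[
S=\dot Q_0*\nu+\sum_{h_m\ge h}\Psi_m*(c_m-\tilde c_m),\qquad F=\sum_{h_m<h}\Psi_m*(c_m-\tilde c_m).
\]
Since $w$ is nonincreasing,
\begin{equation}\label{SF}
\|S\|\le C\frac{w(T)}T+C\sum_{h_m\ge h}\frac{w(h_m)}{h_m}\le C\frac{w(h)}h,\qquad
\|F\|\le\sum_{h_m<h}96Lh_m\le128Lh .
\end{equation}
This proves (\ref{strong}).

For $h_m<h$ we have $w(h_m)\le(h/h_m)^{r-2}w(h)$. Lemma \ref{lem}(iii) and (\ref{xm}) give
\[
\|\chi*F\|\le C|\chi|_h\sum_{h_m<h}\Big(\frac{h_m}h\Big)^r\frac{w(h_m)}{h_m}
\le C|\chi|_h\frac{w(h)}{h^2}\sum_{h_m<h}h_m\le C|\chi|_h\frac{w(h)}h .
\]
Together with $\|\chi*S\|\le\|\chi\|_1\|S\|$, this proves (\ref{weak}).
\end{proof}

\subsection{Higher-Order Differentiator}

Assume that $a$ is $n$ times differentiable on $[0,\infty)$, that $a^{(n)}$ is Lipschitz, and that
\begin{equation}\label{ass}
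|a^{(i+1)}(t)|\le L_i\qquad\text{for almost all }t\ge0,\quad i=1,\dots,n,
\end{equation}
with known $L_i>0$. Connect NSDs in series:
\begin{equation}\label{series}
\sigma_0=a,\qquad \sigma_i=D_{L_i}(\sigma_{i-1}+\nu_i),\qquad i=1,\dots,n .
\end{equation}
Here $\nu_1$ is the measurement noise, and $\nu_2,\dots,\nu_n$ are noises entering between the stages. With a common bound $L_i=L$, all stages are identical. The outputs without noise are denoted by $\sigma_i^0$.

\begin{theorem}\label{th:series}
Let $n\ge1$, let $a$ satisfy (\ref{ass}), and let $\nu_i\in\cN(w_i,r)$, where the exponents of each $w_i$ are at most $r$. Then $\sigma_n^0(t)=a^{(n)}(t)$ for $t\ge nT$, and
\begin{equation}\label{main}
\|\sigma_n-\sigma_n^0\|\le C\inf_{0<h\le T}\Big(L_nh+\sum_{i=1}^n\frac{w_i(h)}{h^{\,n-i+1}}\Big),
\end{equation}
where $C$ depends only on $n$ and $r$. Inequality (\ref{main}) holds for every input $a$, even without (\ref{ass}).
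\end{theorem}

\begin{proof}
If $\sigma_{i-1}^0=a^{(i-1)}$ for $t\ge(i-1)T$, then Theorem \ref{th:stage}(b) gives $\sigma_i^0=a^{(i)}$ for $t\ge iT$. This proves exactness.

Put $r'=r+n+1$ and $W_i(h)=\sum_{j\le i}w_j(h)h^{j-i}$. For $i\le n$, the exponents of $W_i$ are at most $r'-2$. We claim that the difference between the noisy and the noise-free input of stage $i$ satisfies
\begin{equation}\label{ind}
\sigma_{i-1}+\nu_i-\sigma_{i-1}^0\in\cN(CW_i,r').
\end{equation}
For $i=1$ this is the hypothesis. The step from $i$ to $i+1$ follows from (\ref{weak}), since $W_{i+1}(h)=W_i(h)/h+w_{i+1}(h)$. Applying (\ref{strong}) to the last stage gives (\ref{main}).
\end{proof}

Suppose that only measurement noise is present, with envelope $\mu h^{-s}$. Taking $h=\min\{T,(\mu/L_n)^{1/(n+1+s)}\}$ bounds the error for $t\ge nT$ by
\begin{equation}\label{rate}
C\Big(L_n\,(\mu/L_n)^{1/(n+1+s)}+\mu\,T^{-n-s}\Big).
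\end{equation}
For small noise, the error is therefore $O(\eps^{1/(n+1)})$ in case (N1) and $O(\eps^{1/(n+1+j)})$ in case (N2). In case (N3), the root mean square error is $O(\gamma^{2/(2n+3)})$. The scale $h$ appears only in the analysis, so no tuning to the noise is involved. Note also that $L_1,\dots,L_{n-1}$ do not appear in (\ref{main}). Overestimating them does not weaken the bound on $\sigma_n$.

Chattering is limited in the following sense. In case (N1), Theorem \ref{th:stage}(c) and (\ref{ind}), tested with $\chi=\ddot Q_0$, give
\[
|\dot\sigma_n(t)|\le249L_n+C\eps T^{-n-1}\qquad\text{for almost all }t\ge nT .
\]
To avoid initial peaking, each $\sigma_i$ may be held at zero until time $iT$. By Theorem \ref{th:stage}(a), this does not change any $\sigma_j$ after time $jT$. It costs one jump when the output is switched on.

Finitely many channels suffice for a given accuracy. Stop the sum (\ref{out}) at $m=M\ge2n$. The proof of Theorem \ref{th:stage}(d) is unchanged, and in (b) the output becomes $Q_M*\dot u$. Extend $a$ to $t<0$ by its Taylor polynomial of degree $n$, and put
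\[
\eta=a-Q_M*a=(\delta+P_M)*H_M*a .
\]
Since $H_M$ has at least $n+1$ factors, the argument of Lemma \ref{lem}(iii) gives $|\eta|\le CL_nh_M^{n+1}$ and $|\eta^{(n)}|\le CL_nh_M$. Adding $\eta^{(i)}$ to the output of each stage $i$ restores exactness, and for $i<n$ this addition is a noise of type (N2). Hence, for $t\ge nT$, the error of the truncated series obeys the bound in (\ref{main}) with the infimum restricted to $h_M\le h\le T$. In case (N1), $O(\log(1/\eps))$ channels per stage therefore preserve the rate.

\subsection{Optimality and Dependence on the Order}

The exponents in (\ref{rate}) are the best possible in all three cases. Moreover, although the constant in Theorem \ref{th:series} accumulates from stage to stage, this accumulation disappears as the noise tends to zero.

\begin{theorem}\label{th:const}
Fix $n$, $T$ and $L_1,\dots,L_n$, and allow only measurement noise. For a causal estimator of $a^{(n)}$, consider its worst-case error over the signals (\ref{ass}), the admissible noises and the times $t\ge nT$.
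\begin{itemize}
\item[(a)] In each of the cases (N1)--(N3), with envelope $\mu h^{-s}$ and $\mu$ small, this error is at least $cL_n(\mu/L_n)^{1/(n+1+s)}$, where $c=c(n,s)>0$. In case (N1) one can take $c=(n+1)/e$.
\item[(b)] In case (N1), the worst-case error $E_n(\eps)$ of (\ref{series}) satisfies
\[
\limsup_{\eps\to0}\frac{E_n(\eps)}{L_n(\eps/L_n)^{1/(n+1)}}\le C_0\,n\ln^2(n+1),
\]
where $C_0$ is an absolute constant.
\end{itemize}
\end{theorem}

\begin{proof}
(a) This is the classical two-point argument. Choose a compactly supported $f\in C^n$ with $f^{(n)}$ $1$-Lipschitz and $f(x)=x_+^{n+1}/(n+1)!$ for $x\le1$. To obtain it, continue this function beyond $1$ by its Taylor polynomial of degree $n$ and multiply by a sufficiently slow cutoff. For small $\ell$, both signals
\[
a_\pm(t)=\pm L_n\ell^{n+1}f\big((t-nT)/\ell\big)
\]
satisfy (\ref{ass}). Their $n$th derivatives at time $nT+\ell$ are $\pm L_n\ell$.

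In case (N2), which includes (N1) as $j=0$, choose $\ell$ by $L_n\ell^{n+1+j}=(n+1+j)!\,\eps$. An admissible noise cancels either signal until time $nT+\ell$, so the worst-case error is at least $L_n\ell$. For $j=0$, use $(n+1)!\ge((n+1)/e)^{n+1}$.

In case (N3), choose $\ell$ by $\int a_+^2=\gamma^2$. The two observation laws have Kullback--Leibler divergence $2$. Under one of them, the error at time $nT+\ell$ is at least $L_n\ell$ with probability at least $e^{-2}/4$ \cite[Thm.~2.2]{T09}.

(b) We show that the first $n-1$ stages act almost as ideal differentiators on the time scales that matter to stage $n$. Take $r=n+1$. Constants $C$ may depend on $n$. Put $\Delta_0=\nu_1$ and $\Delta_i=\sigma_i-\sigma_i^0$ for $i\ge1$. By (\ref{ind}), $\Delta_{i-1}\in\cN(C\eps h^{1-i},r)$ for $i\le n$.

Consider a stage $i<n$, with channel signals $c_m$ under noise and $c_m^0$ without it. Since $Q_M*\Delta_{i-1}\to\Delta_{i-1}$ as distributions, (\ref{tele}) and (\ref{out}) give
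\[
\Delta_i-\dot\Delta_{i-1}=\sum_{m\ge1}\Psi_m*z_m,\qquad z_m=c_m-c_m^0-\ddot\phi_m*\Delta_{i-1}.
\]
By (\ref{rec}) and (\ref{xm}), the noise changes the input, the level and the output of the $m$th saturation by at most $C\eps h_m^{-i-1}$. In particular, $\|z_m\|\le C\eps h_m^{-i-1}$.

Set $\rho_i=C_1(\eps/L_i)^{1/(i+1)}$ with $C_1=C_1(n)$ large. For $h_m\ge\rho_i$, the changes in input and level add up to less than the margin $\frac34L_i$ in (\ref{margin}). Then channel $m$ is unsaturated, with and without noise, at all times used by an output at $t\ge iT$. So $\Psi_m*z_m(t)=0$ for these $m$ and $t$. Thus
\[
\Delta_i=\dot\Delta_{i-1}+d_i\quad\text{on }(iT,\infty),\qquad\text{where}\quad d_i=\sum_{h_m<\rho_i}\Psi_m*z_m .
\]
By Lemma \ref{lem}(iii), this series converges as a distribution on $\R$. For $\rho_i\le h\le T$,
\begin{equation}\label{di}
\|\chi*d_i\|\le C\eps h^{-i}|\chi|_h\sum_{h_m<\rho_i}\Big(\frac{h_m}h\Big)^{r-i}\le C\eps h^{-i}\,\frac{\rho_i}h\,|\chi|_h .
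\end{equation}

It follows that $\Delta_{n-1}$ coincides on $((n-1)T,\infty)$ with
\[
\bar\nu=\nu_1^{(n-1)}+\sum_{i=1}^{n-1}d_i^{(n-1-i)} .
\]
By Theorem \ref{th:stage}(a), for $t\ge nT$ we may take $\sigma_{n-1}^0+\bar\nu$ as the input of stage $n$. Define
\[
h=\big(5\|U^{(n+1)}\|_1\,\eps/L_n\big)^{1/(n+1)} .
\]
For every $i<n$, the ratio $\rho_i/h$ tends to zero with $\eps$. Hence, for small $\eps$ and $h_m\ge h$, Lemma \ref{lem}(i) and (\ref{di}) at scale $h_m$ give
\[
p_m=\|\ddot\phi_m*\bar\nu\|\le\frac{\eps}{h_m^{n+1}}\Big(4\|U^{(n+1)}\|_1+C\sum_{i<n}\frac{\rho_i}h\Big)
\le L_n\Big(\frac h{h_m}\Big)^{n+1}\le L_n\Big(\frac h{h_m}\Big)^2 .
\]
By (\ref{geo}), $x_m\le2L_n(h/h_m)^2$ for these channels. Together they contribute at most $\sum_{h_m\ge h}8h_mx_m\le22L_nh$ to the error. The remaining channels contribute at most $128L_nh$ by (\ref{SF}), and $\dot Q_0*\Delta_{n-1}$ contributes $O(\eps)$. All bounds are uniform in the signal and the noise. Therefore $E_n(\eps)\le150L_nh+O(\eps)$, and (\ref{U}) gives the claim.
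\end{proof}

\subsection{Finite-Dimensional Stage for Bounded Depth}

If the largest depth $N$ is known in advance, the same principle can be realized by an ordinary differential equation. We use two published facts.

First, for $q\ge2$ and $L>0$ there is a dynamic feedback $\dot\zeta=Z(\zeta,x_1)$, $v=v(\zeta)$, with $\zeta\in\R^q$, $v$ bounded and $Z$ of at most linear growth, for the system
\begin{equation}\label{chain}
\dot x_1=x_2,\quad\dots,\quad\dot x_{q-1}=x_q,\quad\dot x_q\in v+[-L,L],
\end{equation}
such that the closed-loop Filippov inclusion is globally finite-time stable and homogeneous of degree $-1$. The weight of $x_l$ and $\zeta_l$ is $q+1-l$. This feedback is a homogeneous $q$-sliding controller combined with the HOSM differentiator \cite{L03,L05}.

Second, such an inclusion has a positive definite $C^1$ Lyapunov function $\mathcal V$, homogeneous of some degree $d>q$, whose derivative along the inclusion is at most $-c\mathcal V^{1-1/d}$ for some $c>0$ \cite{NYN02,BEPP14}.

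Take $q=N+2$. The stage with input $u$ and output $\sigma$ is
\begin{equation}\label{ode}
\dot\xi_l=\xi_{l+1}\ \ (1\le l<N),\qquad\dot\xi_N=\alpha-u,\qquad\dot\alpha=\sigma,\qquad\dot\sigma=v(\zeta),\qquad\dot\zeta=Z(\zeta,\xi_1).
\end{equation}
It has $2N+4$ states and a Lipschitz output. It is related to the tracking filtering differentiators of \cite{LL20}. The feature used here is that its output error is a high derivative of a small state.

\begin{theorem}\label{th:ode}
Let $n\le N$, let $a$ satisfy (\ref{ass}) with $L_i=L$, and let the measurement noise satisfy $|\nu|\le\eps$, where $\eps\ge0$. Connect $n$ copies of (\ref{ode}) in series. For all initial states, $|\sigma_n-a^{(n)}|\le C\eps^{1/(n+1)}$ holds after a finite time, where $C$ depends only on the stage.
\end{theorem}

\begin{proof}
Suppose that, from some time on, a stage has input $u=f+\eta^{(j)}$ with $|\ddot f|\le L$, $|\eta|\le\mu$ and $0\le j<N$. Put
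\[
x_l=\xi_l\ \ (l\le N-j),\qquad x_l=\xi_l+\eta^{(l-N+j-1)}\ \ (N-j<l\le N),\qquad x_{N+1}=\alpha-f,\qquad x_{N+2}=\sigma-\dot f .
\]
These variables obey (\ref{chain}), except that $\dot x_{N-j}=x_{N-j+1}-\eta$. The feedback reads $\xi_1=x_1$. Since $x_{N-j}$ has weight $j+3$, homogeneity gives, with $R=\mathcal V^{1/d}$,
\[
\dot{\mathcal V}\le-cR^{d-1}+C\mu R^{d-j-3}.
\]
Thus $R\le C\mu^{1/(j+2)}$ after a finite time. The variable $x_{N+2}$ has weight $1$, and $\bar\eta=x_{N-j+1}$ has weight $j+2$. Hence
\[
|\sigma-\dot f|\le C\mu^{1/(j+2)},\qquad \sigma=\dot f+\bar\eta^{(j+1)},\qquad|\bar\eta|\le C\mu .
\]
Apply this to the stages $i=1,\dots,n$ in turn, with $f=a^{(i-1)}$ and $j=i-1$.
\end{proof}

\section{Comparisons}

The comparisons in this section are analytic. The SD and the super-twisting differentiator are both special cases of
\begin{equation}\label{sta}
\dot\alpha=\sigma+\Phi(e),\qquad\dot\sigma=L\sgn e,\qquad e=u-\alpha,\qquad\Phi(e)=ke+\lambda|e|^{1/2}\sgn e .
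\end{equation}
Solutions are understood in the sense of Filippov.

\subsection{SD}

The SD has $\lambda=0$. Theorem 1 of \cite{Park} states that $\sigma-\dot a\to0$ whenever $k>0$ and $|\ddot a|\le L^*<L$. This fails even without noise.

\begin{proposition}\label{pr:sd}
For all $k>0$ and $L>L^*>0$, there is a signal with $|\ddot a|\le L^*$ for which the SD, started from zero, has $\limsup_{t\to\infty}|\sigma-\dot a|\ge L^*/k$.
\end{proposition}

\begin{proof}
Put $v=L^*/k$. Let $e$ be the periodic solution of $\ddot e=-L\sgn e$ with $e(0)=0$ and $\dot e(0)=v$. Then $|\dot e|\le v$, with equality at the zeros of $e$. Define
\[
a(t)=vt+k\int_0^te,\qquad\alpha=a-e,\qquad\sigma=v-\dot e .
\]
These functions solve (\ref{sta}) with $u=a$ and zero initial state. The solution is unique because all zeros of $e$ are transversal. We have $|\ddot a|=k|\dot e|\le L^*$, while $\dot a-\sigma=ke+\dot e$ equals $\pm v$ at every zero of $e$.
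\end{proof}

The argument in \cite{Park} takes the worst $\ddot a$ to be in phase with $e$; the one above is in phase with $\dot e$. The example does not exclude convergence under an additional gain condition involving the third derivative, of the kind used in \cite{X04}.

\subsection{Super-Twisting Differentiator}

With a suitable $\lambda>0$ and $k=0$, the stage (\ref{sta}) is exact and robust \cite{L98}. The next result shows that no finer analysis can improve the exponent $2^{-n}$ of its series connection.

\begin{theorem}\label{th:sta}
Let $L,\lambda>0$, $k\ge0$ and $n\ge1$. Connect $n$ copies of (\ref{sta}) in series, with zero initial states and $a\equiv0$. There is $c>0$ such that, for every small $\eps$, some $L$-Lipschitz measurement noise with $|\nu|\le\eps$ produces
\[
\limsup_{t\to\infty}|\sigma_n(t)|\ge c\,\eps^{1/2^n}.
\]
\end{theorem}

\begin{proof}
Call $y:[0,\infty)\to\R$ an $(A,\kappa)$-zigzag if it is continuous and piecewise linear with slopes $\pm L$, $y(0)=0$, $|y|\le A$, and each maximal linear piece lasts at least $\kappa A$. Each piece then lasts at most $2A/L$.

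We claim that for every $\kappa>0$ there are $C,\kappa'>0$ such that, for small $A$, every $(A,\kappa)$-zigzag $y$ is the output of (\ref{sta}), started from zero, for some $(CA^2,\kappa')$-zigzag input $u$. The theorem follows by taking a triangle wave of amplitude $A$ as $\sigma_n$ and applying the claim $n$ times. The resulting noise has amplitude at most a constant times $A^{2^n}$.

To prove the claim, we construct $e$ with $\sgn e=\sgn\dot y$ almost everywhere and
\begin{equation}\label{tooth}
\dot e=\pm L-y-\Phi(e).
\end{equation}
Then $\alpha=\int_0^t(y+\Phi(e))$, $\sigma=y$ and $u=\alpha+e$ satisfy (\ref{sta}), and $\dot u=\pm L$.

Let $K\ge1$ be a constant to be chosen, and consider an interval of length $\tau\le2KA^2$. For small $A$, we have $|y+\Phi(e)|\le L/2$ as long as $|e|\le2L\tau$. Solve (\ref{tooth}) with the plus sign forward from the value $0$ at the left end. Solve it with the minus sign backward from the value $0$ at the right end. Both solutions exist on the whole interval and have slopes of modulus between $L/2$ and $3L/2$. They cross once, and we call their minimum a positive \emph{tooth}. Negative teeth are defined symmetrically. Each side of a tooth lasts at least $\tau/4$. The mean of $|\Phi(e)|$ over a tooth lies between $c_1\sqrt\tau$ and $c_2\sqrt\tau$, where $c_1,c_2>0$ depend only on the gains.

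Fill each piece of $y$ with teeth of equal length and of the sign of $\dot y$. Their length is taken either in $[A^2,2A^2]$ (short) or in $[KA^2,2KA^2]$ (long). Both choices are possible for small $A$. Treat the pieces in consecutive pairs, each containing one rising and one falling piece. If $\alpha\ge0$ at the start of a pair, use long teeth on the falling piece and short teeth on the rising piece. The increment of $\alpha$ over the pair is then at most
\[
\Big(\frac4L+\frac{2\sqrt2\,c_2}L-c_1\kappa\sqrt K\Big)A^2 .
\]
Fix $K$ so that this is negative. If $\alpha<0$, make the opposite choice, so that the increment is positive. The variation of $\alpha$ within any pair is $O(A^2)$. Hence $\alpha=O(A^2)$ uniformly in time. Also $e=O(A^2)$, so $|u|\le CA^2$. The pieces of $u$ last at least $A^2/4$, which gives $\kappa'=1/(4C)$.

Finally, this solution is unique. Consider another solution that agrees with it at some time. If $e=0$ at that time, then $|\sigma+\Phi(e)|<L$ nearby, so $e$ takes the sign of $\dot u$ immediately afterwards. If $e\ne0$, it keeps its sign. In both cases $\sigma$ is determined for a short time. Then $\alpha$ is determined as well, because $\Phi$ is increasing.
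\end{proof}

\subsection{HGO and HOSM Differentiator}

A linear differentiator such as the HGO cannot be both exact and robust on signals with bounded second derivative \cite{SH23}. The HOSM differentiator has the exponent $1/(n+1)$ for the order for which it is designed. Its filtering version treats noise (N2) up to an order $j$ that is also fixed in the design \cite{LL20}. One NSD covers all $n$ and $j$, as well as white noise.

Differentiators designed for one order keep three advantages. They need only the bound $L_n$. They estimate the lower derivatives more accurately, since they use the smoothness of order $n+1$, which stage $i<n$ of a series does not assume. Finally, those of \cite{SH23,ASHG,SH26} attain the sharp constant among exact differentiators under bounded noise, whereas the numerical constants obtained here are large.

\section{Conclusion}

The loss from $\eps^{1/(n+1)}$ to $\eps^{1/2^n}$ occurs for super-twisting stages, but a series connection does not force it. Given bounds on the derivatives of orders $2,\dots,n+1$, a series of NSDs is exact after a prescribed time and has the optimal error exponent at every depth, for bounded noise and for white noise. For small bounded noise, its error is within a factor $O(\log^2(n+1))$ of the causal optimum. It remains open whether this factor can be removed, and whether one finite-dimensional stage can serve all depths.

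\end{document}
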